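# Early Stopping from the Gradient Covariance in Smooth Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that gradient descent can choose its own stopping time from the training set alone. The rule is to stop when the squared norm of the average gradient falls below $\kappa$ times its estimated sampling variance. Rules of this kind have been proposed as heuristics, but to our knowledge they had no risk guarantee for general convex losses. We prove an oracle inequality for every smooth convex loss, in any dimension, assuming only a finite gradient variance. At fixed confidence, the excess risk is within a constant factor of the best trade-off between the risk of training on infinite data and the gradient variance accumulated along the way. There is no logarithmic factor, and the rule needs no knowledge of the noise level or the distance to a minimizer. Its failure probability is essentially that of the same test applied at the optimum. Explicit examples show that the resulting rates are minimax optimal, that this failure probability is unavoidable for the rule, and that $\kappa=1$ is the critical threshold in high dimension.

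**Keywords:** early stopping, oracle inequality, gradient covariance, algorithmic stability, parameter-free learning

## 1. Introduction

Suppose we fit a scalar $w$ by gradient descent from $w_0=0$ on the loss $\lambda w^2/2-zw$, using $n$ samples of $z$ with unknown mean $\mu$ and variance $\sigma^2$. Not training at all leaves an excess risk of $\mu^2/(2\lambda)$. Training to convergence leaves $\sigma^2/(2\lambda n)$ on average. Either choice can be arbitrarily worse than the other. Stability analyses (Hardt et al., 2016; Lei and Ying, 2020) suggest a stopping time of order $|w^*|\sqrt n/\sigma$, which depends on the unknown minimizer $w^*$. Yet there is an obvious remedy here: keep training while a $t$-test says that the average gradient differs from zero.

Mahsereci et al. (2017) proposed such a test as a general substitute for a validation set and supported it with experiments. Proving that it works is harder. The test is applied repeatedly, to the data that produced the iterates. The noise level changes during training. A small training gradient need not imply a small risk, because uniform convergence can fail for convex losses in high dimension (Feldman, 2016). Even for logistic regression, recent guarantees use stopping times chosen by an oracle (Wu et al., 2025; Buna et al., 2026). To our knowledge, it has remained open whether a rule that only watches the training gradients can attain optimal risk for general smooth convex losses.

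### 1.1 Contributions of this paper

We answer this question affirmatively, at fixed confidence. Our starting point is an identity of Yang and Chaudhari (2025). Under gradient flow, the leave-one-out loss minus the training loss, $\bar\Delta$, obeys
$$\frac{d\bar\Delta}{dt}=-\bar c\,\bar\Delta+\bar\epsilon,\qquad \bar\epsilon=\frac{\operatorname{tr}\hat\Sigma}{n-1}.$$
Here $\hat\Sigma$ is the covariance of the per-sample gradients, $\bar\epsilon$ is their perturbation factor, and $\bar c$ is their contraction factor. The training loss decreases at rate $\|g\|^2$, where $g$ is the average gradient. Apart from contraction, the leave-one-out loss therefore improves until $\|g\|^2$ falls to $\bar\epsilon$. They use the identity to describe the generalization gap. We use the balance it reveals to decide when to stop, and we assume nothing about the sign of $\bar c$.

Let $\tau$ be the first of the steps $0,1,2,4,\dots$ at which $\|g\|^2\le\kappa\bar\epsilon$, capped at about $n$. Our main result (Theorem 7) is that, in units where the step size is one,
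$$\text{excess risk at }\tau\ \le\ \text{const}\cdot\min_{0\le m\le n/2}\Big\{b_m+\frac1n\sum_{j<2m}\sigma_j^2\Big\}.$$
Here $b_j$ and $\sigma_j^2$ are the excess risk and the gradient variance after $j$ steps on the population loss. The constant depends only on $\kappa$ and the confidence parameters.

A single run thus attains the optimally tuned rate $\sigma_*D/\sqrt n+D^2/n$, where $D$ is the distance to a minimizer and $\sigma_*^2$ is the gradient variance there. The parameter-free guarantees that we know of either lose logarithmic factors or require a bound on the Lipschitz constant (Section 5). The same run attains the rate $n^{-r/(1+r)}$ whenever $b_m=O(m^{-r})$, for every $r>0$, including rates faster than $n^{-1/2}$. Section 4 gives the corresponding lower bounds.

## 2. Preliminaries

The weights lie in a separable Hilbert space. The loss $\ell(w,z)$ is measurable in $z$, and convex in $w$ with a $\beta$-Lipschitz gradient. The initialization $w_0$ is deterministic, with $\mathbb E|\ell(w_0,z)|<\infty$ and $\mathbb E\|\nabla\ell(w_0,z)\|^2<\infty$. The risk $R(w)=\mathbb E\,\ell(w,z)$ is bounded below but need not have a minimizer. The **excess risk** is $\mathcal E(w)=R(w)-\inf R$.

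The dataset $S=(z_1,\dots,z_n)$ is i.i.d. with $n\ge2$, and $L(w)=\frac1n\sum_i\ell(w,z_i)$ is the training loss. The dataset $S^{(i)}$ has $z_i$ replaced by an independent copy $z_i'$. We write $\lesssim$ for inequality up to an absolute constant.

Gradient descent uses a step size $\eta\le1/\beta$. Replacing $\ell$ by $\eta\ell$, **we take the loss to be 1-smooth and the step size to be 1.** The training and population trajectories are
$$w_{k+1}=w_k-g_k,\quad g_k=\nabla L(w_k),\qquad v_{k+1}=v_k-\nabla R(v_k),\quad v_0=w_0 .$$
The **bias** $b_k=\mathcal E(v_k)$ is non-increasing. The gradient variances are
$$\sigma^2(w)=\mathbb E\|\nabla\ell(w,z)-\nabla R(w)\|^2,\qquad \hat\sigma^2(w)=\frac1n\sum_i\|\nabla\ell(w,z_i)-\nabla L(w)\|^2,$$
and $\sigma_k=\sigma(v_k)$. The **perturbation factor**, its running sum, and the population version of that sum are
$$\bar\epsilon_k=\frac{\hat\sigma^2(w_k)}{n-1},\qquad \Pi_k=\sum_{j<k}\bar\epsilon_j,\qquad P_k=\frac1n\sum_{j<k}\sigma_j^2 .$$

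Let $N$ be the smallest power of two with $N\ge n$. The **checkpoints** are $0,1,2,4,\dots,N$. Given $\kappa>0$, the test **fires** at step $k$ if
$$\|g_k\|^2\le\kappa\,\bar\epsilon_k .\tag{1}$$
The **stopping time** $\tau$ is the first checkpoint at which the test fires, or $N$ if there is none. The output is $w_\tau$. The test does not depend on the scale of the loss. Our benchmark is
$$\Psi_n=\min_{0\le m\le n/2}\,(b_m+P_{2m}).\tag{2}$$

## 3. Results

We first give a meaning to the gradient noise at the optimum, even when no optimum exists. Proofs for this section are in Appendix S.2.

**Lemma 1.** *There is a square-integrable random vector $\xi(z)$ with mean zero such that, for all $w$,*
$$\mathbb E\|\nabla\ell(w,z)-\xi(z)\|^2\le4\,\mathcal E(w).$$
*With $\sigma_*^2=\mathbb E\|\xi\|^2$, we have $|\sigma(w)-\sigma_*|\le2\sqrt{\mathcal E(w)}$.*

If a minimizer $w^*$ exists, then $\xi=\nabla\ell(w^*,z)$. Put $\xi_i=\xi(z_i)$, $\bar\xi=\frac1n\sum_i\xi_i$ and $\hat\sigma_*^2=\frac1n\sum_i\|\xi_i-\bar\xi\|^2$. For a margin $\gamma\in(0,1)$, define the **level of the test**
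$$\alpha_n=\mathbb P\Big(\sqrt{n-1}\,\|\bar\xi\|>(1-\gamma)\sqrt\kappa\,\hat\sigma_*\ \text{ or }\ \hat\sigma_*<\sigma_*/2\Big).\tag{3}$$
This is the probability that one slightly stricter test, run at the optimum, fails to fire or badly underestimates the noise. It does not involve the trajectory.

### 3.1 Evolution of paired trajectories

Let $e_j=\nabla L(v_j)-\nabla R(v_j)$. Since $v_j$ is deterministic, $\mathbb E\|e_j\|^2=\sigma_j^2/n$. Define
$$d_k=\sum_{j<k}\|e_j\|,\qquad c_j=\langle\nabla L(w_j)-\nabla L(v_j),\,w_j-v_j\rangle\ge0 .$$
For a square-integrable estimator $y(S)$, let $s^2(y)=\frac1n\sum_i\mathbb E\|y(S)-y(S^{(i)})\|^2$.

**Lemma 2.** *The following hold.*

1. $\|w_k-v_k\|^2+\sum_{j<k}c_j\le d_k^2$, *and* $\mathbb E d_k^2\le kP_k$.
2. $\mathbb E\,\Pi_k\le18P_k$ *for* $k\le4n$.
3. $s^2(w_k)\le4k\,\mathbb E\,\Pi_k/(n-1)$.

The quantity $c_j$ measures the contraction between the two trajectories. Part 1 says that their total contraction is limited by the perturbation that separated them. This keeps the observed gradient variance comparable to its population value for order $n$ steps.

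### 3.2 Understanding the test

The test looks at the perturbation factor at one step, whereas the benchmark involves its sum. Once the gradient is small, however, the iterates move too slowly for the noise level to fall quickly.

**Lemma 3.** *Let $\kappa\ge1$ and $1\le K\le2n$. If the test fires at a step $k\le K$, then*
$$K\|g_k\|^2\le128\,\kappa^2\,\Pi_{2K}.$$

This holds for every dataset, so it requires no union bound over $k$.

### 3.3 Understanding the loss difference

We pass from training to test performance by comparing losses on neighbouring datasets. For a deterministic point $u$, subtract the tangent plane:
$$h(w,z)=\ell(w,z)-\ell(u,z)-\langle\nabla\ell(u,z),w-u\rangle\ge0 .$$
Let $H(w)=\mathbb E_zh(w,z)$ and $\hat H(w)=\frac1n\sum_ih(w,z_i)$.

**Lemma 4.** *For every square-integrable estimator $y$ and every $a\ge0$,*

1. $\mathbb E H(y)\le2\,\mathbb E\hat H(y)+s^2(y)$;
2. $\mathbb E\big[H(y)\,\mathbf 1\{\hat H(y)\le a,\ \|y-u\|^2\le na/8\}\big]\le6a+2s^2(y)$.

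Part 1 is a standard stability argument in the style of Lei and Ying (2020). Part 2 is the form that a stopping rule needs. It applies on a data-dependent event, even if the estimator is poor outside that event.

### 3.4 The rule stops neither too early nor too late

The next lemma controls all checkpoints up to a deterministic horizon at once.

**Lemma 5.** *Let $\kappa\ge1$ and $\delta\in(0,1)$, and let $K\ge2$ be a checkpoint. For an absolute constant $C$,*
$$\mathbb P\Big(\tau\le K\ \text{ and }\ \mathcal E(w_\tau)>\frac{C\kappa^2}{\delta^2}\,(b_{K/2}+P_{4K})\Big)\le\delta .$$

It remains to find a horizon by which the test has fired.

**Lemma 6.** *Let $\kappa\ge1$ and $\gamma,\delta\in(0,1)$. There is a deterministic checkpoint $K$ with $\mathbb P(\tau>K)\le\alpha_n+\delta$ such that either $K=0$ and $b_0=\Psi_n$, or $K\ge2$ and*
$$b_{K/2}+P_{4K}+K\sigma_*^2/n\lesssim\gamma^{-4}\delta^{-2}\,\Psi_n .$$

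### 3.5 The accumulated perturbation governs the excess risk

Applying Lemmas 5 and 6 with $\delta/2$ in place of $\delta$ gives our main result.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $\gamma,\delta\in(0,1)$, with probability at least $1-\alpha_n-\delta$,*
$$\mathcal E(w_\tau)\le\frac{C\kappa^2}{\gamma^4\delta^4}\,\Psi_n\qquad\text{and}\qquad\frac{\tau\sigma_*^2}{n}\le\frac{C}{\gamma^4\delta^2}\,\Psi_n .$$

The algorithm uses neither $\gamma$ nor $\delta$. The second inequality bounds its running time. The benchmark can be evaluated under familiar conditions.

**Corollary 8.** *The benchmark in Theorem 7 satisfies the following.*

1. *For every $u$,*
$$\Psi_n\lesssim\mathcal E(u)+\frac{\sigma_*\|u-w_0\|}{\sqrt n}+\frac{\|u-w_0\|^2}{n}.$$
2. *If $b_k\le B(k+1)^{-r}$ for all $k$, where $r>0$, then*
$$\Psi_n\le\big((2^r+8)B+2\sigma_*^2\big)\,n^{-r/(1+r)}.$$

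In the original units, the last term of part 1 is $\|u-w_0\|^2/(\eta n)$. Part 1 covers, for example, logistic regression with bounded features, with or without a finite optimum. For interpolation problems it gives the rate $1/n$.

If $\sigma_*>0$ and $w_0$ is not optimal, the bound in part 1 is never smaller than order $n^{-1/2}$. Part 2 improves on it for every $r>1$.

**Remark (The level of the test).** If $\sigma_*=0$, then $\alpha_n=0$. Otherwise put $\kappa'=(1-\gamma)^2\kappa$. Every distribution satisfies $\limsup_n\alpha_n\le1/\kappa'$. If $\mathbb E\|\xi\|^4\le\Gamma\sigma_*^4$, then for every $n$,
$$\alpha_n\le4/\kappa'+4\Gamma/n .\tag{4}$$
If $\kappa'>1$ and $\xi$ has covariance $\Sigma_*$, then
$$\limsup_n\alpha_n\le\frac{2\|\Sigma_*\|_{\rm op}}{(\kappa'-1)^2\operatorname{tr}\Sigma_*}.\tag{5}$$
So any $\kappa>1$ suffices when the noise is spread over many directions.

**Remark (Monitoring every step).** One may run the test at every step and, once it fires, continue to the first checkpoint at or after that step. Theorem 7 holds for this rule with the same proof, because Lemma 3 applies at every step and $\|g_k\|$ is non-increasing.

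## 4. Calculations for analytically tractable models

Three examples show what cannot be improved in Theorem 7. All have $w_0=0$. Proofs are in Appendix S.3.

### 4.1 A flat quadratic

We return to the example from the introduction, now in any dimension. Let $\ell(w,z)=\|w\|^2/(2n)-\langle z,w\rangle$, where $z$ is centered with finite variance. Then $\xi=-z$ and $\Psi_n=0$.

**Lemma 9.** *Let $\kappa>0$ and $\gamma\in(0,1)$. On the event $\sqrt{n-1}\,\|\bar\xi\|>(1+\gamma)\sqrt\kappa\,\hat\sigma_*$, we have $\mathcal E(w_\tau)>\gamma^2\kappa\,\hat\sigma_*^2/8$.*

Thus, for every noise distribution, the first event in (3) is necessary up to the margin $\gamma$. When it occurs, the rule overfits by an amount that does not shrink with $n$.

For standard Gaussian $z\in\mathbb R^d$, the statistic $(n-1)\|\bar\xi\|^2/\hat\sigma_*^2$ has the $F_{d,d(n-1)}$ distribution, which concentrates at 1 as $d\to\infty$. Also $\hat\sigma_*^2/\sigma_*^2\to1-1/n$. For $\kappa<1$, the rule therefore fails with probability tending to one. For $\kappa>1$ and small $\gamma$, we have $\alpha_n\to0$.

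### 4.2 A ramp that ends at a wall

Let $B_0\ge B_1\ge\dots\ge0$ and $\sigma>0$. Let $\mathcal P(B,\sigma)$ be the class of problems with $b_k\le B_k$ for all $k$, $\sigma(w)\le\sigma$ for all $w$, and $\mathbb E\|\xi\|^4\le3\sigma_*^4$.

**Lemma 10.** *For every learning algorithm, even one that knows $B$, $\sigma$ and the loss function, there is a one-dimensional problem in $\mathcal P(B,\sigma)$ on which, with probability at least $1/4$, its excess risk is at least*
$$\frac1{24}\min_{m\ge0}\Big(B_m+\frac{m\sigma^2}{n}\Big).$$

On this class, $\Psi_n\le2\min_{m\le n/2}(B_m+m\sigma^2/n)$. Take $\kappa=160$, $\gamma=1/2$, $\delta=1/20$ and $n\ge240$. By (4), Theorem 7 then fails with probability at most $1/5$. So **one rule is minimax optimal, up to an absolute constant, simultaneously for all $(B,\sigma)$ whose optimal horizon is at most $n/2$.**

### 4.3 A rare outlier

Unlike $4/\kappa'$, the term $4\Gamma/n$ in (4) depends on the distribution. Some such dependence is needed by every method.

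**Lemma 11.** *Let $\ell(w,z)=(w-z)^2/2$. For every $n\ge2$ and every learning algorithm, there is a distribution with $\Psi_n=0$ on which the algorithm has positive excess risk with probability at least $1/5$.*

The construction hides the noise in an event of probability $1/n$, an idea used in the impossibility results of Attia and Koren (2024) and Khaled and Jin (2024).

## 5. Related Work and Discussion

**Tests on the gradient.** The idea of stopping by a significance test on the training gradient is due to Mahsereci et al. (2017). They normalize each coordinate by its own variance and use threshold one. We normalize by the trace, and the two tests agree in one dimension when $\kappa=1$. Condition (1) is essentially the failure of the norm test that Byrd et al. (2012) use to choose batch sizes. It also says that the gradient noise scale of McCandlish et al. (2018) has reached $(n-1)/\kappa$. Litman and Guo (2026) use leave-one-out gradient statistics to modulate updates. Our contribution is the risk guarantee and its sharpness.

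**Early stopping.** Yao et al. (2007), Lin et al. (2016) and Paik et al. (2025) choose the stopping time in advance from problem parameters. Raskutti et al. (2014) and Wei et al. (2019) compute it from a kernel spectrum, given constants such as the noise level and a norm bound. Discrepancy principles, including versions for the normal equations, are the closest rigorous relatives of (1) (Blanchard and Mathé, 2012; Blanchard et al., 2018; Celisse and Wahl, 2021). Those analyses use the linear structure of least squares. Beugnot et al. (2021) obtain rates without saturation for self-concordant losses by tuned iterated regularization. Theorem 7 needs neither a linear predictor nor self-concordance.

**Parameter-free optimization.** For smooth problems, Kreisler et al. (2024) and Attia and Koren (2024) approach the tuned rate up to logarithmic factors, under uniform bounds on the noise. Zhao et al. (2026) use a grid search, also with bounded noise. The closest result without logarithms is due to Lawrence et al. (2026), for Lipschitz losses with a known bound on the Lipschitz constant. Their validation method loses a doubly logarithmic factor. They remove it by first estimating the distance to a minimizer through norm-regularized empirical risk minimization, then running a tuned method.

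For smooth losses, Theorem 7 needs only one ordinary run. It replaces the Lipschitz constant by the unknown $\sigma_*$ and adapts to the whole sequence $(b_k)$. There is no conflict with the constant-probability lower bound of Carmon and Hinder (2024), which counts gradient queries rather than samples.

**Trajectories and stability.** The perturbation factor, and the approach of tracking paired trajectories through their losses, come from Yang and Chaudhari (2025). Part 3 of Lemma 2 is a centered form of known on-average stability bounds (Lei and Ying, 2020; Nikolakakis et al., 2023). Comparisons with the population trajectory appear in Yao et al. (2007) and Amir et al. (2022). The new steps here concern the random stopping time: Lemma 3, part 2 of Lemma 4, and Lemmas 5 and 6.

**Limitations.** Our constants are large and grow polynomially in $1/\delta$. The bounded-noise methods above have logarithmic dependence on $1/\delta$, and several use far fewer gradients. We treat full-batch descent with a valid step size. The benchmark $\Psi_n$ is minimax optimal in the sense of Lemma 10, but it gives no credit for contraction. It can therefore exceed the risk of the best stopping time on a particular problem, such as kernel regression with fast eigenvalue decay.

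## Appendix

### S.1 Gradient descent on a smooth convex function

A convex 1-smooth function $f$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2 .\tag{6}$$
Adding the left inequality to its mirror image gives
$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle .\tag{7}$$
The right inequality in (6) gives $\|\nabla f(y)\|^2\le2(f(y)-\inf f)$. Centering is an orthogonal projection, so (7), applied to each sample, also gives
$$|\hat\sigma(x)-\hat\sigma(y)|^2\le\langle\nabla L(x)-\nabla L(y),x-y\rangle .\tag{8}$$

**Lemma 12.** *The map $x\mapsto x-\nabla f(x)$ is non-expansive. Let $x_j$ be its iterates and $a_j=\|\nabla f(x_j)\|$. Then $a_j$ is non-increasing, and for $k\ge1$ and any $u$,*
$$k\,a_{j+k}\le\|x_{j+k}-x_j\|\le k\,a_j,\tag{9}$$
$$\frac{\|x_{j+k}-x_j\|^2}{2k}\le f(x_j)-f(x_{j+k})\le k\,a_j^2,\tag{10}$$
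$$\sum_{j=1}^k\big(f(x_j)-f(u)\big)\le\tfrac12\|x_0-u\|^2 .\tag{11}$$

*Proof.* Non-expansiveness follows from (7). Since $a_j=\|x_{j+1}-x_j\|$, it gives monotonicity of $a_j$ and the upper bound in (9). By (6) and convexity,
$$\tfrac12(a_j^2+a_{j+1}^2)\le f(x_j)-f(x_{j+1})\le a_j^2 .$$
Summing and using Cauchy–Schwarz gives (10). Next,
$$\tfrac12\|x_j-u\|^2-\tfrac12\|x_{j+1}-u\|^2\ge f(x_j)-f(u)-\tfrac12a_j^2\ge f(x_{j+1})-f(u)+\tfrac12a_{j+1}^2 .$$
Summing gives (11). For $u=x_k$ and $j<k$, the right side is at least $(k-j-\frac12)a_k^2$. Summing over $j<k$ yields $\|x_0-x_k\|^2\ge k^2a_k^2$. Shifting the starting index gives the lower bound in (9). ∎

### S.2 Proofs and Calculations in Section 3

#### S.2.1 Proof of Lemma 1

Let $\bar w=(w+w')/2$. Apply (6) to $\ell(\cdot,z)$ at $(w,\bar w)$ and at $(w',\bar w)$, and add:
$$\ell(w,z)+\ell(w',z)-2\ell(\bar w,z)\ge\tfrac14\|\nabla\ell(w,z)-\nabla\ell(w',z)\|^2 .$$
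Taking expectations,
$$\mathbb E\|\nabla\ell(w,z)-\nabla\ell(w',z)\|^2\le4\mathcal E(w)+4\mathcal E(w').$$
Along a minimizing sequence of points $w'$, the gradients are therefore Cauchy in $L^2$. Their limit $\xi$ satisfies the first claim. It has mean zero because $\|\nabla R(w')\|^2\le2\mathcal E(w')\to0$. The second claim follows by centering and the triangle inequality. ∎

#### S.2.2 Proof of Lemma 2

**Part 1.** Put $x_j=w_j-v_j$ and $y_j=\nabla L(w_j)-\nabla L(v_j)$, so that $x_{j+1}=x_j-y_j-e_j$. By (7), $\|x_j-y_j\|^2\le\|x_j\|^2-c_j$. If $\|x_j\|\le d_j$, then
$$\|x_{j+1}\|^2\le\|x_j\|^2-c_j+2d_j\|e_j\|+\|e_j\|^2=\|x_j\|^2-c_j+d_{j+1}^2-d_j^2 .$$
The first claim follows by induction and the second by Cauchy–Schwarz.

**Part 2.** By (8), $\hat\sigma^2(w_j)\le2\hat\sigma^2(v_j)+2c_j$. Also $\mathbb E\hat\sigma^2(v_j)=(n-1)\sigma_j^2/n$. Part 1 now gives
$$\mathbb E\,\Pi_k\le2P_k+\frac{2kP_k}{n-1}\le18P_k .$$

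**Part 3.** Let $L^{-i}$ be the average loss without $z_i$, and let $w_k^{-i}$ be gradient descent on it. Then
$$w_{j+1}=w_j-\nabla L^{-i}(w_j)-\frac{\nabla\ell(w_j,z_i)-g_j}{n-1}.$$
Non-expansiveness gives $\|w_k-w_k^{-i}\|\le\frac1{n-1}\sum_{j<k}\|\nabla\ell(w_j,z_i)-g_j\|$. Hence
$$\frac1n\sum_i\|w_k-w_k^{-i}\|^2\le\frac{k\,\Pi_k}{n-1}.$$
The vectors $w_k(S)-w_k^{-i}$ and $w_k(S^{(i)})-w_k^{-i}$ have the same law, which gives the factor 4. ∎

#### S.2.3 Proof of Lemma 3

For $j\ge k$, (8), (9) and $\|g_j\|\le\|g_k\|$ give
$$\hat\sigma^2(w_k)\le2\hat\sigma^2(w_j)+4(j-k)\|g_k\|^2 .$$
Substituting this into (1),
$$\|g_k\|^2\le2\kappa\bar\epsilon_j+\frac{4\kappa(j-k)}{n-1}\|g_k\|^2 .$$
So $\|g_k\|^2\le4\kappa\bar\epsilon_j$ whenever $0\le j-k\le(n-1)/(8\kappa)$. The interval $[k,k+K)\subseteq[0,2K)$ contains at least $\min\{K,(n-1)/(8\kappa)\}\ge K/(32\kappa)$ such integers $j$. Summing over them proves the lemma. ∎

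#### S.2.4 Proof of Lemma 4

**Part 1.** The function $h(\cdot,z)$ is non-negative and 1-smooth, so $\|\nabla h\|^2\le2h$. With (6), this gives
$$h(w',z)\le2h(w,z)+\|w-w'\|^2 .$$
Take $w'=y(S^{(i)})$, $w=y(S)$ and $z=z_i$. The left side has expectation $\mathbb EH(y)$. Average over $i$.

**Part 2.** We construct an estimator that agrees with $y$ on the given event and always has small training loss. Let $\lambda=n/8$. Let $p$ be the projection of $y$ onto the closed ball of radius $\sqrt{\lambda a}$ around $u$. Put
$$\phi(x)=\lambda(\hat H(x)-a)_+,\qquad \tilde y=\arg\min_x\ \tfrac12\|x-p\|^2+\phi(x).$$
On the event in the statement, $\tilde y=y$. Comparing the objective with its value at $x=u$ shows that $\hat H(\tilde y)\le3a/2$ and $\|\tilde y-p\|^2\le\lambda a$ always hold. In particular, $H(\tilde y)$ is bounded.

Let primes denote the same objects for $S^{(i)}$. Both objectives are 1-strongly convex. Evaluating each at the other's minimizer and adding,
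$$\|\tilde y-\tilde y'\|^2\le\langle p-p',\tilde y-\tilde y'\rangle+(\phi-\phi')(\tilde y')+(\phi'-\phi)(\tilde y).$$
Since $h\ge0$, the last two terms are at most $h(\tilde y',z_i)/8$ and $h(\tilde y,z_i')/8$. Projection is non-expansive, so
$$\|\tilde y-\tilde y'\|^2\le\|y-y'\|^2+\tfrac14h(\tilde y',z_i)+\tfrac14h(\tilde y,z_i').$$
In each loss on the right, the sample is independent of the estimator. Thus $s^2(\tilde y)\le s^2(y)+\frac12\mathbb EH(\tilde y)$. Part 1, applied to $\tilde y$, gives
$$\mathbb EH(\tilde y)\le3a+s^2(y)+\tfrac12\mathbb EH(\tilde y).$$
Rearrange and use $H\ge0$. ∎

#### S.2.5 Proof of Lemma 5

Put $A=b_{K/2}+P_{4K}$ and $\mathcal K=\{1,2,4,\dots,K\}$. Recall that $K<2n$. For $k\in\mathcal K$, let $j(k)$ minimize $\sigma_j$ over $2k\le j<4k$. Define
$$u_k=v_{j(k)},\qquad \rho_k=\frac{\|v_{2k}-v_k\|^2}{k},\qquad T_k=\sum_{j\in\mathcal K,\,j\ge k}\rho_j,$$
$$q_k=\frac{d_{2k}^2}{k},\qquad \nu_k=k\|e_{j(k)}\|^2 .$$
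Of these, only $q_k$ and $\nu_k$ are random.

**One random variable controls all scales.** Cauchy–Schwarz with weights $\sqrt{j+1}$ gives
$$q_k\le\frac4{\sqrt{2k}}\sum_{j<2k}\sqrt{j+1}\,\|e_j\|^2 .$$
Summing the geometric series in $k$ yields $\sum_kq_k\le14\sum_{j<2K}\|e_j\|^2$. By the choice of $j(k)$, we have $\mathbb E\nu_k\le P_{4k}-P_{2k}$. Hence
$$\sum_{k\in\mathcal K}\mathbb E(q_k+\nu_k)\le15A .\tag{12}$$
Set
$$W=512\kappa^2\Pi_{2K}+8\sum_{k\in\mathcal K}(q_k+\nu_k),\qquad M=\frac{2\cdot10^4\kappa^2A}{\delta}.$$
Lemma 2 and (12) give $\mathbb EW\le10^4\kappa^2A$, so $\mathbb P(W>M)\le\delta/2$. Let $\mathcal G=\{W\le M,\ \tau\le K\}$. By Markov's inequality, it suffices to prove
$$\mathbb E[\mathcal E(w_\tau)\mathbf 1_{\mathcal G}]\lesssim M .\tag{13}$$

**Early checkpoints are excluded.** By (10), $\rho_j\le2(b_j-b_{2j})$, so $T_{K/2}\le2A\le M$. Let $k_0\le K/2$ be the smallest element of $\mathcal K$ with $T_{k_0}\le M$. It is deterministic.

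By (9) and Lemma 2, $\|v_{2j}-v_j\|\le j\|g_j\|+2d_{2j}$. Therefore $\rho_j\le2j\|g_j\|^2+8q_j$. On $\mathcal G\cap\{\tau<K\}$ the test has fired, so Lemma 3 and monotonicity of $\|g_j\|$ give
$$T_{\max(\tau,1)}\le4K\|g_\tau\|^2+8\sum_kq_k\le W\le M .\tag{14}$$
Thus, on $\mathcal G$, either $\tau\ge k_0$, or $\tau=0$ and $k_0=1$.

By (9), $j\|\nabla R(v_{2j})\|^2\le\rho_j$. Then (10) gives $b_{2j}-b_{4j}\le2\rho_j$, and telescoping gives
$$b_{2k_0}\le b_{4K}+2T_{k_0}\le3M .\tag{15}$$
If $\tau=0$ on $\mathcal G$, then (10), (14), (15) and $\|e_0\|^2\le q_1$ give
$$\mathcal E(w_0)\le b_2+2\|\nabla R(w_0)\|^2\le3M+4\|g_0\|^2+4q_1\le5M .$$

**Reduction to loss differences.** Let $k\in\mathcal K$ with $k\ge k_0$. Write $H_k,\hat H_k$ for the functions of Lemma 4 with $u=u_k$. By Lemmas 2 and 12,
$$\sqrt k\,\|\nabla R(u_k)\|\le\sqrt{\rho_k},\qquad \|w_k-u_k\|\le\sqrt k\,\big(\sqrt{q_k}+3\sqrt{\rho_k}\big).\tag{16}$$
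The second bound passes from $w_k$ through $v_k$ and $v_{2k}$ to $u_k$. Now
$$\mathcal E(w_k)=b_{j(k)}+\langle\nabla R(u_k),w_k-u_k\rangle+H_k(w_k).$$
On $\mathcal G$, the first two terms are $\lesssim M$ by (15) and (16), uniformly in $k$. So (13) will follow from
$$\sum_{k\in\mathcal K,\,k\ge k_0}\mathbb E\big[H_k(w_k)\mathbf 1_{\mathcal G\cap\{\tau=k\}}\big]\lesssim M .\tag{17}$$

Convexity and (16) give
$$\hat H_k(w_k)\le\langle g_k-\nabla L(u_k),w_k-u_k\rangle\lesssim k\|g_k\|^2+\rho_k+\nu_k+q_k .\tag{18}$$
Lemma 2 gives
$$\sum_{k\in\mathcal K}s^2(w_k)\le\frac{72A}{n-1}\sum_{k\in\mathcal K}k\lesssim A .\tag{19}$$

**The checkpoints $k\ge2k_0$.** By (9) and Lemma 2,
$$\tfrac k2\|g_k\|\le\|w_k-w_{k/2}\|\le\|v_k-v_{k/2}\|+2d_k .$$
Hence $k\|g_k\|^2\lesssim\rho_{k/2}+q_{k/2}$ for every dataset. Insert this into (18), and use part 1 of Lemma 4 with (12) and (19):
$$\sum_{k\in\mathcal K,\,k\ge2k_0}\mathbb EH_k(w_k)\lesssim T_{k_0}+A\lesssim M .$$

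**The checkpoint $k_0$.** On $\mathcal G\cap\{\tau=k_0\}$, inequality (14) gives $k_0\|g_{k_0}\|^2\le M$. By (16), (18) and $k_0<n$, on this event
$$\hat H_{k_0}(w_{k_0})\lesssim M,\qquad\|w_{k_0}-u_{k_0}\|^2\lesssim nM .$$
Apply part 2 of Lemma 4 with $a$ equal to a sufficiently large absolute multiple of $M$. With (19), this bounds the remaining term of (17). ∎

#### S.2.6 Proof of Lemma 6

Let $m$ attain the minimum in (2), and write $\Psi=\Psi_n$. Put $\Lambda=C_1/(\gamma^2\delta)$, where $C_1\ge8$ is an absolute constant chosen below. Constants hidden in $\lesssim$ in this proof do not depend on $C_1$.

By Lemma 1, $\sigma_*^2\le2\sigma_j^2+8b_j$. Summing over $m\le j<2m$ gives
$$m\sigma_*^2\le4n\Psi .\tag{20}$$
Similarly, $\sigma_j^2\le2\sigma_*^2+8\Psi$ for $j\ge m$. So every checkpoint $K\ge\max(2m,2)$ satisfies
$$b_{K/2}+P_{4K}\le66\Psi+8K\sigma_*^2/n .\tag{21}$$

**A sufficient condition for firing.** Suppose that $\sigma_*>0$, and that at a checkpoint $K$ there are random variables $X,Y\ge0$ with
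$$\|g_K\|\le\|\bar\xi\|+X,\qquad\hat\sigma(w_K)\ge\hat\sigma_*-Y,\qquad n\,\mathbb EX^2+\mathbb EY^2\lesssim\sigma_*^2/\Lambda .\tag{22}$$
For $C_1$ large enough, Markov's inequality gives $\max(\sqrt nX,Y)\le\gamma\sigma_*/4$ with probability at least $1-\delta$. Outside the event in (3), we also have $\gamma\sigma_*/4\le\gamma\hat\sigma_*/2$. Since $\kappa\ge1$, it follows that
$$\sqrt{n-1}\,\|g_K\|\le(1-\gamma/2)\sqrt\kappa\,\hat\sigma_*\le\sqrt\kappa\,\hat\sigma(w_K).$$
So (22) implies $\mathbb P(\tau>K)\le\alpha_n+\delta$. At least one of the following three cases holds.

**Small noise: $\sigma_*^2\le\Lambda^2\Psi$.** Take $K=N$. Then $\tau\le K$ always and $K\sigma_*^2/n\le2\Lambda^2\Psi$. Inequality (21) gives the claim.

**Large noise: $\sigma_*^2>\Lambda n\Psi$.** By (20), $m=0$, so $\Psi=b_0$. Take $K=0$ and
$$X^2=Y^2=\frac1n\sum_i\|\nabla\ell(w_0,z_i)-\xi_i\|^2 .$$
By Lemma 1, $\mathbb EX^2\le4\Psi\le4\sigma_*^2/(\Lambda n)$. Hence (22) holds.

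**Intermediate noise: $\Lambda^2\Psi<\sigma_*^2\le\Lambda n\Psi$.** Put $t=\Lambda n\Psi/\sigma_*^2$. Then $1\le t<n/\Lambda$, and $t\ge2m$ by (20). Let $K$ be the smallest power of two exceeding $t$. Then $\max(2m,2)\le K\le n$ and
$$\Lambda\Psi\le K\sigma_*^2/n\le2\Lambda\Psi\le2\sigma_*^2/\Lambda .\tag{23}$$
In view of (21), only (22) remains to be checked.

By (10), $\|v_K-v_m\|\le\sqrt{2K\Psi}$. By (9) and Lemma 2,
$$\begin{aligned}(K-m)\|g_K\|&\le\|v_K-v_m\|+d_m+d_K\\&\le(K-m)\|\bar\xi\|+\sqrt{2K\Psi}+2d_m+\sum_{m\le j<K}\|e_j-\bar\xi\| .\end{aligned}$$
Let $X$ be the sum of the last three terms divided by $K-m$. We have $\mathbb Ed_m^2\le K\Psi/2$. For $j\ge m$, Lemma 1 gives $\mathbb E\|e_j-\bar\xi\|^2\le4\Psi/n\le4\Psi/K$. Since $K-m\ge K/2$, the triangle inequality in $L^2$ gives
$$\mathbb EX^2\le\frac{100\Psi}{K}\le\frac{100\sigma_*^2}{\Lambda n}.$$

By (8), we may take
$$Y=\sqrt{c_K}+\Big(\frac1n\sum_i\|\nabla\ell(v_K,z_i)-\xi_i\|^2\Big)^{1/2}.$$
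The second term has second moment at most $4\Psi$. For the first, Lemma 2 gives
$$c_K\le\big(\|g_K\|+\|\nabla R(v_K)\|+\|e_K\|\big)\,d_K .$$
Each term in parentheses has second moment $\lesssim\sigma_*^2/n$:

- For $g_K$, use $\mathbb E\|\bar\xi\|^2=\sigma_*^2/n$ and the bound on $X$.
- For $\nabla R(v_K)$, (9) gives $\|\nabla R(v_K)\|^2\le8\Psi/K$, and (23) applies.
- For $e_K$, use $\sigma_K^2\le2\sigma_*^2+8\Psi$.

Also $\mathbb Ed_K^2\le KP_K\lesssim K^2\sigma_*^2/n$ by (21) and (23). Cauchy–Schwarz gives $\mathbb Ec_K\lesssim K\sigma_*^2/n$. By (23), $\mathbb EY^2\lesssim\sigma_*^2/\Lambda$, which proves (22). ∎

#### S.2.7 Proof of Corollary 8

**Part 1.** Put $D=\|u-w_0\|$. By (6), $b_0\le2\mathcal E(u)+D^2$. By (11), $\sum_{j=1}^kb_j\le k\mathcal E(u)+D^2/2$, and hence $b_k\le\mathcal E(u)+D^2/(2k)$. Using $\sigma_j^2\le2\sigma_*^2+8b_j$, we obtain, for $1\le m\le n/2$,
$$b_m+P_{2m}\lesssim\mathcal E(u)+\frac{D^2}m+\frac{m\sigma_*^2}n .$$
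Choose $m=\lfloor\min\{D\sqrt n/\sigma_*,\,n/2\}\rfloor$, reading the first entry as infinite if $\sigma_*=0$. This proves the claim when $m\ge1$. If $m=0$, then $D<\sigma_*/\sqrt n$, and the bound on $b_0$ suffices.

**Part 2.** We have $P_{2m}\le(4\sigma_*^2+16B)m/n$. Choose $m=\lfloor n^{1/(1+r)}/2\rfloor$. ∎

#### S.2.8 Bounds on the level of the test

We have $n\,\mathbb E\|\bar\xi\|^2=\sigma_*^2$ and $\hat\sigma_*\to\sigma_*$ in probability. Markov's inequality gives $\limsup_n\alpha_n\le1/\kappa'$, and also $\alpha_n\le4/\kappa'+\mathbb P(\hat\sigma_*<\sigma_*/2)$.

The event $\hat\sigma_*<\sigma_*/2$ requires $\frac1n\sum_i\|\xi_i\|^2<\sigma_*^2/2$ or $\|\bar\xi\|^2>\sigma_*^2/4$. These have probabilities at most $4(\Gamma-1)/n$ and $4/n$, which proves (4).

Finally, $\sqrt n\,\bar\xi$ converges in law to a Gaussian vector $Z$ with covariance $\Sigma_*$. Since $\operatorname{Var}\|Z\|^2=2\operatorname{tr}\Sigma_*^2$, Chebyshev's inequality gives (5). ∎

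### S.3 Proofs and Calculations in Section 4

#### S.3.1 Proof of Lemma 9

Put $\theta_k=(1-1/n)^k$. Direct calculation gives
$$g_k=\theta_k\bar\xi,\qquad w_k=-n(1-\theta_k)\bar\xi,\qquad\hat\sigma(w_k)=\hat\sigma_* .$$
On the given event, firing at step $k$ requires $\theta_k\le1/(1+\gamma)$. At the cap, $\theta_N\le1/e$. In both cases $1-\theta_\tau\ge\gamma/2$, so
$$\mathcal E(w_\tau)=\frac{\|w_\tau\|^2}{2n}\ge\frac{\gamma^2n\|\bar\xi\|^2}8>\frac{\gamma^2\kappa\hat\sigma_*^2}8 .\qquad∎$$

#### S.3.2 Proof of Lemma 10

Put $s=\sigma^2/n$. For an integer $J\ge1$ and $0<\mu\le\sqrt s/2$, consider the two problems
$$\ell(w,z)=\tfrac12\big(|w|-(J-1)\mu\big)_+^2-zw,\qquad z\sim\mathcal N(\pm\mu,\sigma^2).$$
The loss is convex and 1-smooth, and the gradient noise is Gaussian with variance $\sigma^2$. The population trajectory is $v_k=\pm\min(k,J)\mu$, and $\pm J\mu$ is the minimizer. Hence $b_0=(J-\frac12)\mu^2$, and $b_k=0$ for $k\ge J$.

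An output $w$ with $\pm w\le0$ has excess risk at least $b_0$. The Kullback–Leibler divergence between the two laws of $S$ is $2\mu^2/s\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the two problems, any algorithm therefore has excess risk at least $b_0$ with probability at least $1/4$.

It remains to choose $J$ and $\mu$. Let $V=\min_m(B_m+ms)$, and assume $B_0>0$, since otherwise the claim is trivial. Let $k^*$ be the first $k\ge0$ with $B_k<(k+1)s$.

- If $k^*\ge1$, take $J=k^*$ and $\mu^2=s/4$. Then $b_0\le Js\le B_{J-1}$, so both problems lie in the class. Moreover $V\le3Js$ and $b_0\ge Js/8\ge V/24$.
- If $k^*=0$, take $J=1$ and $\mu^2=B_0/4$. Both problems lie in the class, and $b_0=B_0/8\ge V/8$. ∎

#### S.3.3 Proof of Lemma 11

Under the first distribution, $z=1$ always. Its minimizer is 1, and $b_1=P_2=0$. Under the second, $z=1$ with probability $1-1/n$ and $z=1-n$ otherwise. Its minimizer is 0, so $b_0=0$. Both have $\Psi_n=0$.

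Let $p$ be the probability that the algorithm outputs 1 on the all-ones dataset. Under the first distribution, its excess risk is positive with probability $1-p$. Under the second, it is positive with probability at least $(1-1/n)^np\ge p/4$. Finally, $\max(1-p,p/4)\ge1/5$. ∎

## References

- I. Amir, R. Livni and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*, 2022.
- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.
- G. Beugnot, J. Mairal and A. Rudi. Beyond Tikhonov: Faster learning with self-concordant losses via iterative regularization. *NeurIPS*, 2021.
- G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertainty Quantification*, 2018.
- G. Blanchard and P. Mathé. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems*, 2012.
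- A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- R. Byrd, G. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.
- I. Kreisler, M. Ivgi, O. Hinder and Y. Carmon. Accelerated parameter-free stochastic optimization. *COLT*, 2024.
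- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. *JMLR*, 2026. arXiv:2506.11336.
- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- J. Lin, L. Rosasco and D.-X. Zhou. Iterative regularization for learning with convex loss functions. *JMLR*, 2016.
- E. Litman and G. Guo. A theory of generalization in deep learning. arXiv:2605.01172, 2026.
- M. Mahsereci, L. Balles, C. Lassner and P. Hennig. Early stopping without a validation set. arXiv:1703.09580, 2017.
- S. McCandlish, J. Kaplan, D. Amodei and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- K. Nikolakakis, F. Haddadpour, A. Karbasi and D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. *ICLR*, 2023.
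- S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.
- G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *JMLR*, 2014.
- Y. Wei, F. Yang and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. *IEEE Trans. Information Theory*, 2019.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025.
- R. Yang and P. Chaudhari. The dynamics of generalization in deep learning. arXiv:2504.16450, 2025.
- Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 2007.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.
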